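# ReCount: Exact Two-Stage Power Sampling with an Instance-Optimal Number of Islands

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage power sampling sharpens a language model over trajectories, pools the resulting mass by final answer, and raises the pooled masses to a power $\gamma$. Existing SMC readouts apply this power to estimated masses and are biased at finite budgets. We determine how many independent SMC islands an exact readout needs, on every input and uniformly in $\gamma$. Our readout, ReCount, selects agreeing islands and normalizes their weight using only the remaining islands.

When each island casts one vote from an unknown, possibly infinite answer set, we give a formula for the optimal expected cost. It is tight up to a universal constant at every integer exponent, and up to $O(1/(\lceil\gamma\rceil-\gamma))$ at every other exponent. This replaces the exponential dependence on $\gamma$ of the best previous sampler by the optimal dependence, and answers two open questions of Yan et al. (2027).

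When the answer set is finite and known, we also determine the optimal cost for every distribution of weighted islands and every real $\gamma\ge1$. These bounds match up to a factor depending only on the number of answers. Better islands can reduce the cost from quadratic to linear in $\gamma$, but no further.

## 1 Introduction

Sequence-level power sampling improves reasoning without training by drawing responses in proportion to a power $\alpha$ of their likelihood (Karan & Du, 2025; Azizi et al., 2026). ReSight-SMC (Zhang et al., 2026) adds a second stage. It runs several SMC islands, aggregates their weights by answer, and samples from the $\gamma$-th power of this aggregate. Trajectories that agree can then reinforce one another, and large $\gamma$ approaches a weighted majority vote.

However, a power of an unbiased estimate is biased. In a four-answer example of Zhang et al., 32 particles select the leading answer with probability $69.12\%$, while the target gives it $72.32\%$. Their consistency theorem does not say how the budget should grow with $\gamma$, or how it should be divided between islands and particles.

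Even unweighted samples are not fully understood. Yan et al. (2027) give an exact sampler that is optimal for each fixed integer exponent, but its overhead grows at least exponentially with that exponent. They leave open the optimal dependence on the exponent and the cost of fractional exponents.

We introduce ReCount, an exact readout for properly weighted islands of bounded mass, and prove matching lower bounds. The lower bounds hold at each individual input. They therefore apply even to an exact readout tuned in advance for that input.

The contributions are as follows.

- We construct an exact readout for every real $\gamma\ge1$. It needs no list of possible answers, and it also returns a correctly distributed supporting trajectory.
- We determine the optimal cost for voting islands, uniformly in the answer distribution and the size of the exponent (Theorem 1).
- We determine the optimal cost for arbitrary weighted islands on a fixed answer set (Theorem 2). This identifies which part of the cost additional particles can remove.

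## 2 Related work

**Sequence-level power sampling and island SMC.** Karan & Du (2025) sample the sequence-power target by Metropolis–Hastings, and Azizi et al. (2026) use SMC. Zhang et al. (2026) and Wang et al. (2026) combine island systems (Vergé et al., 2015) with a second exponent on answers. Arzhantsev et al. (2026) sharpen the answer marginal of the base model. These methods approximate their targets at finite budgets.

**Exact powering from samples.** Bernoulli factories (Keane & O'Brien, 1994) and dice enterprises (Morina et al., 2022) transform unknown probabilities exactly. Aggarwal et al. (2015) give an approximate sampler for squared probabilities. Shao et al. (2025) give an exact rejection sampler and a biased batch method that counts agreeing subsets. Our integer readout uses the same counts with a different denominator.

The closest work is Yan et al. (2027). For integer $k$, they attain cost $O_k(1/\|p\|_k)$ by coupling from the past. They also show that an exact sampler must see its output $k$ times. On a fair coin their sampler exceeds this lower bound by a factor $2^{k-1}$, although they note that a gambler's-ruin walk on two known labels costs only $k^2$. For fractional exponents they append the Bernoulli factory of Mendo (2019), without a matching lower bound.

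**Estimation and lower bounds.** Integer and fractional orders also behave differently in Rényi entropy estimation (Acharya et al., 2017). Our exactness proofs use the Mecke identity for Poisson processes (Last & Penrose, 2017). Our lower bounds use sequential change of measure (Kaufmann et al., 2016). Related testing arguments for Bernoulli factories appear in Huber (2016).

## 3 Method

### 3.1 Overview

ReCount runs independent trials with increasing budgets. Each trial returns an answer or abstains. Conditional on returning, its answer has exactly the target law, whatever the budget.

A trial selects a tuple of islands supporting one answer. Its selection probability is the tuple's weight times a normalizing factor computed without the tuple. The expectation of this factor is then the same for every answer. The main task is to choose it so that trials succeed at the smallest possible budget.

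### 3.2 Two-stage target and island model

Let $f(y)$ be the base likelihood of a response. Let $\pi_\alpha=f^\alpha/Z_\alpha$, and let $\mu_\alpha$ be the law of its canonical answer $\operatorname{Ans}(y)$. Answers belong to a countable set $\mathcal A$ with at least two elements.

An island returns a mass estimate $\widehat Z$ and trajectories $y^m$ with normalized weights $\bar w^m$. It is *properly weighted* if, for all bounded $\phi$,
$$
\mathbb E\Big[\widehat Z\sum_m\bar w^m\phi(y^m)\Big]=Z_\alpha\,\mathbb E_{\pi_\alpha}\phi .
$$
We assume that islands are properly weighted and i.i.d., and that $\widehat Z\le B$ for a known $B$. These conditions hold with $B=1$ for ReSight-SMC without visual scouts, whose incremental weights are at most one. If scouts couple the islands, a whole run counts as one island, with its own bound.

Define
$$
V_a=\frac{\widehat Z}{B}\sum_m\bar w^m\mathbf 1[\operatorname{Ans}(y^m)=a],
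\qquad p=\mathbb EV=\frac{Z_\alpha}{B}\mu_\alpha .
$$
Then $V\ge0$ and $\sum_aV_a\le1$. The answer target is
$$
q_a=\frac{p_a^\gamma}{\|p\|_\gamma^\gamma},\qquad \gamma\ge1 .
$$
The two-stage target draws $a\sim q$ and then $y\sim\pi_\alpha(\cdot\mid\operatorname{Ans}=a)$.

A *voting island* has $V=0$, a blank, or $V=e_a$, a vote for $a$. Any island can be converted into a vote with the same mean: choose $a$ with probability $V_a$, and otherwise return a blank.

Throughout,
$$
k=\lceil\gamma\rceil,\qquad s=k-\gamma,\qquad (x)_j=x(x-1)\cdots(x-j+1).
$$

### 3.3 Recounting at integer exponents

A trial with budget $n$ draws a Poisson number of votes with mean $n$. If no $k$ votes agree, it abstains. Otherwise it does the following.

1. Choose uniformly a set of $k$ agreeing votes, and let $a$ be their answer.
2. Reassign those votes to an answer with the largest count among the remaining votes.
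3. Return $a$ with probability
$$
\frac{\text{number of agreeing $k$-sets before reassignment}}
{\text{number of agreeing $k$-sets after reassignment}} .
$$

This is the case $s=0$ of the general trial below, because $(x+k)_k-(x)_k$ is nondecreasing on the nonnegative integers.

### 3.4 Recounting at real exponents

Let votes arrive on a simulated Poisson clock of rate $n$. Answers then arrive in independent Poisson processes with rates $\lambda_a=np_a$. Record pilot counts $N'$ during one unit of time, and counts $N$ during the next. Set $t_a=1/(N'_a+1)$ and
$$
w_a(x)=t_a^s(x)_k+s\,t_a^{s-1}(x)_{k-1},\qquad
S(N)=\sum_aw_a(N_a),\qquad
\Psi(N)=\sup_bS(N+ke_b).
$$
We add to $\mathcal A$ one label that never occurs. The supremum is then a maximum over the observed labels and one unseen label.

Select at most one candidate, with probabilities
$$
\Pr(a,\mathrm{short})=\frac{t_a^s(N_a)_k}{\Psi(N-ke_a)},\qquad
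\Pr(a,\mathrm{long})=\frac{s\,t_a^{s-1}(N_a)_{k-1}}{\Psi(N-(k-1)e_a)} .
\tag{1}
$$
Terms with zero numerator are omitted. If no candidate is selected, abstain.

If $s=0$, return the selected answer. Otherwise draw $U$ uniformly from $(0,1)$, and let $X$ be the waiting time for the next vote for $a$.

- A short candidate is returned if $X>t_aU^{1/s}$.
- A long candidate is returned if $t_a<X<t_aU^{-1/(1-s)}$.

Observation stops as soon as the test is decided. **ReCount** runs 200 trials at each budget $n=1,2,4,\ldots$ and stops at the first success.

### 3.5 Weighted-island readout

Converting an island into one vote discards information. When $\mathcal A=\{1,\ldots,d\}$ is known, we can use the whole vector. First suppose that $\gamma=k$ is an integer. For a finite collection $\Pi$ of islands, define
$$
G_a(\beta)=\prod_{V\in\Pi}(1-\beta V_a),\qquad
R_a(\Pi)=\int_0^1\frac{\beta^{k-1}}{(k-1)!}\,G_a(\beta)\,d\beta .
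$$
A trial draws a collection $\Pi$ of Poisson size with mean $n$ and does the following.

1. Choose $a$ uniformly, and flag each island independently with probability $V_a$.
2. Choose a uniform ordered $k$-tuple $I$ of distinct flagged islands. Abstain if none exists.
3. Return $a$ with probability $\min_bR_b(\Pi\setminus I)/R_a(\Pi\setminus I)$.

**Weighted ReCount** runs $8d^2$ trials at each budget $n=1,2,4,\ldots$ and stops at the first success.

For fractional $\gamma$, it first samples $a$ at exponent $\lfloor\gamma\rfloor$. It accepts $a$ with probability $(p_a/\|p\|_1)^{\gamma-\lfloor\gamma\rfloor}$ and restarts on rejection. Appendix C implements this last step using fresh islands.

## 4 Results

### 4.1 Setup

A readout observes islands sequentially, may use its own randomness, and returns an answer after $K$ islands. It is *exact* on a class of island laws if it stops almost surely and has output law $q$ for every law in the class with $p\ne0$. Its cost is $\mathbb EK$. Below, $C$ denotes a universal constant.

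### 4.2 Results across answer distributions

Let $q_*=\max_aq_a$, and define
$$
\ell=\min\Big\{\gamma,\ \log\frac1{q_*(1-q_*)}\Big\},\qquad
T=\sum_{a:p_a>0}\frac{q_a}{p_a}.
$$
Thus $1\le\ell\le\gamma$. Set
$$
\boxed{\ \mathcal C_\gamma(p)=\frac{\gamma^2}{\ell\,\|p\|_\gamma}+(\lceil\gamma\rceil-\gamma)\,T\ }
$$
where the second term is zero at integer exponents. Let $\theta=1$ if $\gamma$ is an integer, and $\theta=s$ otherwise.

**Theorem 1 (optimal number of votes).** *Let $\gamma\ge1$.*

1. *Every readout that is exact on voting islands satisfies $\mathbb EK\ge\mathcal C_\gamma(p)/79$ at every $p$. When $p$ is a probability vector, exactness on probability vectors suffices for this conclusion.*
2. *ReCount is exact on all island laws and satisfies $\mathbb EK\le C\,\mathcal C_\gamma(p)/\theta$.*

In particular, one constant covers all answer distributions and all exponents whose fractional part lies in $[0,0.99]$.

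### 4.3 Results across island laws

Now suppose that there are $d$ known answers, labeled so that $p_1$ is largest. For an island law $\nu$, put
$$
\sigma_b^2=\operatorname{Var}_\nu\Big(\frac{V_b}{p_b}-\frac{V_1}{p_1}\Big)
$$
whenever $p_b>0$, and set
$$
\boxed{\ \mathcal D_\gamma(\nu)=\frac\gamma{p_1}+\max_{b:\,p_b\ge p_1/2}\ \frac{\gamma^2\sigma_b^2}{1+\gamma\log(p_1/p_b)}\ }
$$

**Theorem 2 (optimal number of weighted islands).** *Let $d\ge2$ and $\gamma\ge1$.*

1. *Every readout that is exact on all island laws over these answers satisfies $\mathbb EK\ge\mathcal D_\gamma(\nu)/(429d^2)$ at every $\nu$.*
2. *Weighted ReCount is exact on all these laws and satisfies $\mathbb EK\le Cd^3\,\mathcal D_\gamma(\nu)$.*

Both readouts can return a trajectory with exactly the two-stage law, using no further islands. Appendices A–C prove this statement and the upper bounds. Appendix D proves the lower bounds.

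## 5 Discussion

### 5.1 From the exponent to the cost

Theorem 1 gives the following costs for integer $\gamma$, up to universal constants.

| Answer distribution | Optimal expected number of votes |
|---|---|
| Two equally likely answers | $\gamma^2$ |
| Two answers with probability gap $\Delta$ | $\gamma^2/(1+\gamma\Delta)$ |
| Uniform on $d\ge2$ answers | $d^{1-1/\gamma}\,(\gamma+\gamma^2/\log d)$ |

The time to the first $\gamma$-fold collision therefore does not determine the cost. On a fair coin it is too small by a factor of order $\gamma$.

Fractional exponents are also sensitive to rare answers. Suppose $p_a\propto a^{-r}$ with $r>1$, and let $1<\gamma<2$. An exact readout can have finite expected cost at $p$ if and only if $r(\gamma-1)>1$. At $\gamma=1$ and $\gamma=2$, the optimal cost is always finite.

### 5.2 Particles and islands

Consider two equally likely answers, and let each island be the empirical distribution of $M$ independent draws. Then $\sigma_2^2=4/M$, so Theorem 2 gives
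$$
\mathbb EK=\Theta\Big(\gamma+\frac{\gamma^2}{M}\Big).
$$
Particles substitute for islands, up to constant factors, until $M$ reaches order $\gamma$. Beyond that point, a readout relying only on proper weighting and the mass bound still needs order $\gamma$ islands. It must allow for an island type that it has not yet observed and that would change the leading answer.

### 5.3 Efficiency

Neither readout evaluates the model outside the islands. ReCount needs only answer counts and a simulated clock. Each $R_a$ can be computed with $O((|\Pi|+k)^2)$ arithmetic operations by the Poisson-binomial recursion. The numerical constants were chosen to simplify the proofs.

### 5.4 Limitations

Theorem 1 leaves a factor $1/s$ when $\gamma$ is just below an integer. Theorem 2 has no such gap, but leaves a polynomial factor in $d$. The lower bounds concern exact readouts that treat islands as a black box. They do not cover approximate samplers or methods using additional model structure.

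The ratio $B/Z_\alpha$ can be very large for long responses. Proposition 4 shows that this factor is unavoidable in our model. If island masses are clipped, the readouts are exact for the clipped mean. We report no experiments.

## 6 Conclusion

The bias of answer-level power sampling can be removed without changing the trajectory stage. For votes, the optimal cost is governed by a norm, the target mass of the leading answer, and a rare-answer term at fractional exponents. For weighted islands on a fixed answer set, it consists of an unavoidable linear term and a variance term that particles can reduce. The readouts attain these costs without being given any of these quantities.

## Appendix A. Exact target correction

For independent Poisson counts and any $g\ge0$, shifting the index in the Poisson mass function gives
$$
\mathbb E\big[(N_a)_j\,g(N-je_a)\big]=\lambda_a^j\,\mathbb Eg(N).
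\tag{2}
$$

**Proposition 1 (output and cost of one trial).** *Let $h=\mathbb E[1/\Psi(N)]$, with the expectation taken over both batches. A ReCount trial returns $a$ with probability $\Gamma(1+s)h\lambda_a^\gamma$. If $\rho_n$ is its success probability, its expected cost is at most $3n$ when $s=0$, and at most $3n+\rho_nT$ otherwise.*

*Proof.*

**(a) Valid selection probabilities.** For $j\le\min(k,N_a)$, monotonicity gives
$$
\Psi(N-je_a)\ge S(N-je_a+ke_a)\ge S(N).
$$
The numerators in (1) sum to $S(N)$, so the probabilities sum to at most one.

**(b) Output law.** Condition on $N'$, and put $h'=\mathbb E[1/\Psi(N)\mid N']$. By (2), the two candidates for $a$ are selected with probabilities
$$
h't_a^s\lambda_a^k
\qquad\text{and}\qquad
h's\,t_a^{s-1}\lambda_a^{k-1}.
$$
This proves the output formula when $s=0$.

For $s>0$, the waiting time $X$ is exponential with rate $\lambda_a$. The two tests pass with probabilities
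$$
t_a^{-s}\int_0^{t_a}su^{s-1}e^{-\lambda_au}\,du
\qquad\text{and}\qquad
\int_{t_a}^\infty (u/t_a)^{s-1}\lambda_ae^{-\lambda_au}\,du .
$$
Hence $a$ is returned with probability
$$
h'\lambda_a^k\int_0^\infty su^{s-1}e^{-\lambda_au}\,du
=\Gamma(1+s)h'\lambda_a^\gamma .
$$
Now average over $N'$.

**(c) Cost.** Observing the clock until a stopping time $\tau$ uses $n\mathbb E\tau$ islands in expectation. The batches take two units of time, and a short test takes at most one. A long test has mean duration at most
$$
t_a+\int_{t_a}^\infty(u/t_a)^{s-1}e^{-\lambda_au}\,du
\le1+t_a^{1-s}\Gamma(s)\lambda_a^{-s}.
$$
Weighting the last term by the selection probabilities and averaging over $N'$ gives
$$
\Gamma(1+s)h\sum_a\lambda_a^{\gamma-1}=\rho_nT/n .
\qquad\square
$$

**Supporting trajectories.** Generate each vote by choosing particle $m$ with probability $\widehat Z\bar w^m/B$. By proper weighting, a vote for $a$ carries a trajectory with law $\pi_\alpha(\cdot\mid\operatorname{Ans}=a)$. ReCount inspects only the answers. Returning the trajectory attached to the first vote for its output therefore gives the two-stage law.

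## Appendix B. Success probability and the upper bound of Theorem 1

Set
$$
L=\frac{5k^2}{\theta\ell}\ge5k,\qquad
\varepsilon=\frac{k^2}{L}=\frac{\theta\ell}{5},\qquad
\Lambda=n\|p\|_\gamma .
$$
Then $\lambda_a^\gamma=q_a\Lambda^\gamma$.

**Proposition 2 (uniform success probability).** *Suppose $\Lambda\ge10^4L$. If $s>0$, suppose also that $n\ge T$. Then $\rho_n\ge1/140$.*

*Proof.* By Proposition 1, $\rho_n=\Gamma(1+s)\Lambda^\gamma h$. Since $\Gamma(1+s)\ge0.88$, it suffices to show that $\Lambda^\gamma h\ge1/116$.

**(a) First moments.** Jensen's inequality gives $\mathbb Et_b^s\le\lambda_b^{-s}$ and $\mathbb Et_b^{s-1}\le(1+\lambda_b)^{1-s}$. Therefore
$$
\mathbb Ew_b(N_b)
\le\lambda_b^\gamma+s(1+\lambda_b)^{1-s}\lambda_b^{k-1}
\le m_b:=2\lambda_b^\gamma+s\lambda_b^{k-1}.
\tag{3}
$$
For $s>0$ and any answer set $A$, Hölder's inequality gives
$$
\sum_{b\in A}\lambda_b^{k-1}
\le\Big(\sum_b\lambda_b^{\gamma-1}\Big)^{1-s}\Big(\sum_{b\in A}\lambda_b^\gamma\Big)^s
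=\Lambda^\gamma(T/n)^{1-s}q(A)^s .
$$
Thus, for both integer and fractional exponents,
$$
\sum_{b\in A}m_b\le3\Lambda^\gamma q(A)^\theta .
\tag{4}
$$

**(b) The effect of inserting $k$ votes.** If $x\ge L$ and $j\le k$, then
$$
\frac{(x+k)_j}{(x)_j}\le\Big(1+\frac{k}{x-k}\Big)^k\le e^{2\varepsilon}.
$$
If $x<L$, then $x+k\le2L$. Consequently, for every $b$,
$$
w_b(N_b+k)\le W+e^{2\varepsilon}w_b(N_b),
\qquad
W=(2L)^k+s\big(1+\max_aN'_a\big)^{1-s}(2L)^{k-1}.
\tag{5}
$$
We have $\max_aN'_a\le k+(\sum_a(N'_a)_k)^{1/k}$. Its expectation is therefore at most $k+\|\lambda\|_k\le k+\Lambda$.

For $s>0$, we also have $k-1\ge\gamma/2$ and $(2L)^s\le10k^2s^{-s}\le60\gamma^2$. For $s=0$, the second term of $W$ vanishes and $(2L)^s=1$. In either case,
$$
\frac{\mathbb EW}{\Lambda^\gamma}
\le60\gamma^2(2\cdot10^{-4})^\gamma+3(2\cdot10^{-4})^{\gamma/2}
\le e^{-\gamma}.
\tag{6}
$$
In particular, $L^k\le e^{-\gamma}\Lambda^\gamma$.

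**(c) No dominant answer.** Suppose $q_*\le1/2$. Then $q_*\le2e^{-\ell}$, so
$$
H:=\max\{q_*\Lambda^\gamma,L^k\}\le2e^{-\ell}\Lambda^\gamma .
$$
Fix $b$ with $\lambda=\lambda_b>0$, and put $\bar\lambda=\max(\lambda,L)$. For $j\le k$, equation (2) and Vandermonde's identity give
$$
\mathbb E[(N_b)_j^2]
=\lambda^j\sum_{i=0}^j\binom ji(j)_i\lambda^{j-i}
\le\lambda^j\bar\lambda^j\sum_{i\ge0}\frac{(j^2/\bar\lambda)^i}{i!}
\le e^\varepsilon\lambda^j\bar\lambda^j .
$$
The Poisson bounds $\mathbb Et_b^2\le\min(1,2/\lambda^2)$ and $\mathbb Et_b^{-2}\le2(1+\lambda)^2$ imply
$$
\mathbb Et_b^{2s}\le2\lambda^{-s}\min(1,\lambda^{-s}),
\qquad
\mathbb Et_b^{2s-2}\le2(1+\lambda)^{2-2s}.
$$
Moreover, $\min(1,\lambda^{-s})\bar\lambda^k\le H$ and $(1+\lambda)^{1-s}\bar\lambda^{k-1}\le2H$. Using $(x+y)^2\le2x^2+2y^2$ and (3), we obtain
$$
\mathbb E[w_b(N_b)^2]
\le e^\varepsilon H\big(4\lambda^\gamma+8s(1+\lambda)^{1-s}\lambda^{k-1}\big)
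\le8e^\varepsilon Hm_b .
$$
By (4), these second moments sum to at most $48e^{\varepsilon-\ell}\Lambda^{2\gamma}$. By (5),
$$
\Psi(N)\le S(N)+W+e^{2\varepsilon}\Big(\sum_bw_b(N_b)^2\Big)^{1/2}.
$$
Since $5\varepsilon\le\ell$, it follows that
$$
\mathbb E\Psi(N)\le\big(3+1+7e^{(5\varepsilon-\ell)/2}\big)\Lambda^\gamma\le11\Lambda^\gamma .
$$
Jensen's inequality gives $\Lambda^\gamma h\ge1/11$.

**(d) A dominant answer.** Suppose $q_*>1/2$. Denote the leading answer by $*$, and let $A$ contain all other labels. Then $q(A)\le2e^{-\ell}$ and $\Lambda^\gamma\le2\lambda_*^\gamma$. Define
$$
\Psi_A=\sum_{b\in A}w_b(N_b)+\sup_{b\in A}w_b(N_b+k).
$$
This variable is independent of $(N_*,N'_*)$, and $\Psi(N)\le w_*(N_*+k)+\Psi_A$. Equations (4)–(6) give
$$
\mathbb E\Psi_A\le13e^{2\varepsilon-\theta\ell}\Lambda^\gamma
\le26e^{-3\varepsilon}\lambda_*^\gamma .
$$
Apply Jensen's inequality to $\Psi_A$ alone, and then apply (2) to $N_*$:
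$$
\lambda_*^kh
\ge\lambda_*^k\,\mathbb E\frac1{w_*(N_*+k)+\mathbb E\Psi_A}
=\mathbb E\frac{(N_*)_k}{w_*(N_*)+\mathbb E\Psi_A}.
\tag{7}
$$
We have $\lambda_*\ge\Lambda/2\ge5000L$. By Chebyshev's inequality, with probability at least $1/2$ both $N_*$ and $N'_*$ lie within $2\sqrt{\lambda_*}$ of $\lambda_*$.

On this event, $N'_*+1\in[\lambda_*/2,2\lambda_*]$ and $N_*-k\ge\lambda_*/2$. Hence
$$
\frac{w_*(N_*)}{(N_*)_k}=t_*^s+\frac{s\,t_*^{s-1}}{N_*-k+1}\le6\lambda_*^{-s}.
$$
On the same event, $1-x\ge e^{-2x}$ for $0\le x\le1/2$ and $k^2/\lambda_*\le\varepsilon/5000$ give
$$
(N_*)_k\ge\lambda_*^k\exp\Big(-\frac{4k}{\sqrt{\lambda_*}}-\frac{2k^2}{\lambda_*}\Big)
\ge\tfrac12e^{-3\varepsilon}\lambda_*^k .
$$
The ratio on the right of (7) is then at least $\lambda_*^s/58$. Therefore $\Lambda^\gamma h\ge\lambda_*^\gamma h\ge1/116$. $\square$

**Budget doubling.** Suppose trials succeed with probability at least $\rho$ whenever $n\ge n_0\ge1$. Suppose each budget is tried $r\ge(\log4)/\rho$ times. The budgets below $n_0$ sum to at most $2rn_0$, and each later level fails with probability at most $1/4$. The expected sum of budgets used is therefore at most
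$$
2rn_0+2rn_0\sum_{i\ge0}2^i4^{-i}=6rn_0 .
\tag{8}
$$

**Proof of Theorem 1(2).** We first check termination, including when $T=\infty$. Equations (3), (5) and (6) do not use the condition $n\ge T$. If $s>0$, then $1\le k-1<\gamma$, so $\sum_b\lambda_b^{k-1}=o(\Lambda^\gamma)$. Thus $\mathbb E\Psi(N)=O(\Lambda^\gamma)$ as $n\to\infty$ for each fixed input. The success probabilities stay bounded away from zero, and ReCount terminates almost surely.

By Proposition 1, each successful trial has output law $q$, so ReCount is exact.

Proposition 2 applies above a threshold $n_0\le C\mathcal C_\gamma(p)/\theta$. Equation (8) bounds the contribution of the terms $3n$ in Proposition 1. When $s>0$, the remaining terms contribute
$$
T\sum_{\text{trials}}\Pr(\text{trial is reached})\,\Pr(\text{trial succeeds})
=T\le\mathcal C_\gamma(p)/\theta .
\qquad\square
$$

## Appendix C. Weighted islands and the upper bound of Theorem 2

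We use the multivariate Mecke identity (Last & Penrose, 2017, Chapter 4). For a Poisson collection of i.i.d. islands with mean size $n$, and nonnegative functions $\phi_i$ and $g$,
$$
\mathbb E\sum_I\Big(\prod_{i=1}^k\phi_i(I_i)\Big)g(\Pi\setminus I)
=\Big(\prod_{i=1}^kn\,\mathbb E\phi_i\Big)\mathbb Eg(\Pi).
\tag{9}
$$
The sum runs over ordered $k$-tuples of distinct islands.

**Proposition 3 (weighted trial).** *Let $\gamma=k$ be an integer. A weighted trial returns $a$ with probability $d^{-1}\lambda_a^k\,\mathbb E\min_bR_b(\Pi)$. If $n\ge35\mathcal D_k(\nu)$, it succeeds with probability at least $1/(2ed^2)$.*

*Proof.*

**(a) Output law.** Fix $\Pi$, $a$ and a tuple $I$. If all of $I$ and exactly $J$ other islands are flagged, then $I$ is selected with probability
$$
\frac1{(J+k)_k}=\int_0^1\frac{\beta^{k-1}}{(k-1)!}(1-\beta)^J\,d\beta .
$$
Averaging over the flags shows that $I$ is selected with probability $R_a(\Pi\setminus I)\prod_{V\in I}V_a$. The acceptance step replaces $R_a$ by $\min_bR_b$. Equation (9) gives the claimed law.

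**(b) Aligning the integrals.** Put
$$
\kappa_b=\min(2,p_1/p_b),\qquad \beta_0=2k/\lambda_1\le1/4,\qquad
Y_b(\beta)=\kappa_b^kG_b(\kappa_b\beta).
$$
Rescaling the integration variable in each $R_b$ gives
$$
\min_bR_b(\Pi)\ge\int_0^{\beta_0}\frac{\beta^{k-1}}{(k-1)!}\min_bY_b(\beta)\,d\beta .
\tag{10}
$$
Fix $\beta\le\beta_0$. By Cauchy–Schwarz,
$$
\mathbb E\min_bY_b\ge
\frac{(\mathbb EG_1)^2}{\mathbb E[G_1^2/\min_bY_b]}
\ge\frac{(\mathbb EG_1)^2}{\sum_b\mathbb E[G_1^2/Y_b]} .
\tag{11}
$$

**(c) Bounding the ratios.** Let $D_b=\kappa_bV_b-V_1$. Then $\mathbb ED_b\le0$ and
$$
\frac{(1-\beta V_1)^2}{1-\beta\kappa_bV_b}
=1-\beta V_1+\beta D_b+\frac{\beta^2D_b^2}{1-\beta\kappa_bV_b}.
$$
The denominator is at least $1/2$. The Poisson product formula $\mathbb E\prod_{V\in\Pi}\phi(V)=\exp(n\mathbb E[\phi-1])$ therefore gives $\mathbb EG_1=e^{-\beta\lambda_1}$ and
$$
\mathbb E[G_1^2/Y_b]
\le e^{-\beta\lambda_1}\exp\Big(\frac{8k^2\,\mathbb ED_b^2}{np_1^2}-k\log\kappa_b\Big).
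$$
We bound the last exponent in two cases.

- If $p_b\ge p_1/2$, then $\mathbb ED_b^2=p_1^2\sigma_b^2$. The definition of $\mathcal D_k$ shows that the exponent is at most $1$.
- If $p_b<p_1/2$, then $\kappa_b=2$ and $\mathbb ED_b^2\le4p_b+p_1\le3p_1$. Since $\lambda_1\ge35k$, the exponent is at most $24k/35-k\log2\le0$.

Thus (11) is at least $e^{-\beta\lambda_1}/(ed)$. A gamma variable of mean $k$ is at most $2k$ with probability at least $1/2$. Equation (10) now gives $\mathbb E\min_bR_b\ge\lambda_1^{-k}/(2ed)$, and part (a) completes the proof. $\square$

**Proof of Theorem 2(2).** For integer $\gamma$, Proposition 3 and (8) give exactness and cost $O(d^2\mathcal D_\gamma)$.

Otherwise, let $j=\lfloor\gamma\rfloor$, $\delta=\gamma-j$ and $\bar p=p/\|p\|_1$. The quantity $\mathcal D_\gamma$ increases with $\gamma$, so a proposal $a$ at exponent $j$ costs $O(d^2\mathcal D_\gamma)$.

To test $a$, use the power factory of Mendo (2019). At the $i$-th fresh nonblank vote, accept if the vote is $a$. Otherwise reject with probability $\delta/i$, and continue with the remaining probability. By the binomial series, the rejection probability is
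$$
\sum_{i\ge1}(1-\bar p_a)^i\frac\delta i\prod_{m=1}^{i-1}\Big(1-\frac\delta m\Big)=1-\bar p_a^{\,\delta}.
$$
An accepted proposal therefore has law $q$.

The test uses at most $1/\bar p_a$ nonblank votes in expectation. Each costs $1/\|p\|_1\le1/p_1$ islands in expectation. By log-convexity of power sums, the proposal satisfies
$$
\mathbb E\frac1{\bar p_a}=\frac{\sum_b\bar p_b^{\,j-1}}{\sum_b\bar p_b^{\,j}}\le d,
$$
where the sums run over the support. Jensen's inequality gives $\mathbb E\bar p_a^{\,\delta}\ge1/d$. At most $d$ proposals are thus needed on average, for a total cost of $O(d^3\mathcal D_\gamma)$. $\square$

**Supporting trajectories.** From the first island of the accepted tuple, choose a particle with answer $a$ in proportion to its weight. To find the resulting law, take $\phi_1$ in (9) to be that island's scaled mass on a trajectory $y$. This multiplies the probability of returning $a$ by $\pi_\alpha(y\mid\operatorname{Ans}=a)$. The fractional test depends only on $a$ and fresh islands, so it preserves this conditional law.

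## Appendix D. Lower bounds

We may assume that $\mathbb E_\nu K<\infty$. Let $\nu'$ be another admissible island law, with target $q'$. By Wald's identity, the expected log-likelihood ratio at stopping is $\mathbb E_\nu K\cdot\mathrm{KL}(\nu\|\nu')$. Data processing and exactness then give, for every answer set $A$,
$$
\mathbb E_\nu K\cdot\mathrm{KL}(\nu\|\nu')
\ge\mathrm{kl}\big(q(A),q'(A)\big)
\ge q(A)\log\frac1{q'(A)}-\log2 .
\tag{12}
$$
Here $\mathrm{kl}$ is the relative entropy between Bernoulli laws.

**Proposition 4 (unobserved islands).** *A readout that is exact on all island laws satisfies, at every law,*
$$
\mathbb EK\ge\frac{\gamma}{26\|p\|_\gamma}.
$$
*The same holds within the class of voting islands, with or without blanks.*

*Proof.* Choose $b$ with $q_b\le1/2$, and put $\eta=e^3\|p\|_\gamma$. Let $\nu'$ draw from $\nu$ with probability $1/(1+\eta)$, and otherwise return $e_b$. This law stays in the stated class, and $\mathrm{KL}(\nu\|\nu')\le\log(1+\eta)\le\eta$.

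Its mean is proportional to $p+\eta e_b$. For $A=\mathcal A\setminus\{b\}$, we therefore have $q(A)\ge1/2$ and $q'(A)\le e^{-3\gamma}$. Equation (12) gives $\eta\,\mathbb EK\ge3\gamma/2-\log2\ge0.8\gamma$. $\square$

**Proof of Theorem 1(1).** For an answer $a$ and $u\in\mathbb R$, tilt the vote law by multiplying the probability of $a$ by $e^u$. Then divide every outcome probability, including that of the blank, by
$$
z_u=1+p_a(e^u-1).
$$
This operation creates no blanks. The new target mass of $a$ is
$$
q_a^{(u)}=\frac{q_ae^{\gamma u}}{1-q_a+q_ae^{\gamma u}}.
\tag{13}
$$
For $|u|\le1$, the relative entropy from the original law to the tilted law is
$$
\log z_u-up_a\le p_a(e^u-1-u)\le p_au^2 .
$$

**(a) The first term.** If $\ell>\gamma/3$, Proposition 4 gives $\gamma^2/(\ell\|p\|_\gamma)\le78\,\mathbb EK$.

Otherwise $\ell=-\log(q_*(1-q_*))\ge\log4$. Tilt a leading answer with $|u|=3\ell/\gamma$.

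- If $q_*\le1/2$, take $u>0$ and let $A$ be the complement of that answer.
- If $q_*>1/2$, take $u<0$ and let $A$ contain only that answer.

In both cases $q(A)\ge1/2$, while (13) gives $q'(A)\le e^{-2\ell}$. By (12),
$$
\mathbb EK\ge\frac{\ell-\log2}{9\ell^2\max_ap_a/\gamma^2}
\ge\frac{\gamma^2}{18\ell\|p\|_\gamma}.
$$

**(b) The fractional term.** If $p$ has a single nonzero entry, then $\mathcal C_\gamma(p)\le2\gamma/\|p\|_\gamma$, and Proposition 4 suffices. Otherwise fix $a$ with $0<q_a<1$. Let $J$ count the votes for $a$ observed by the time the readout stops. Exactness and change of measure give
$$
q_a^{(u)}=\mathbb E\big[e^{uJ}z_u^{-K};\ \text{output}=a\big].
\tag{14}
$$
As $u\to-\infty$, the left side is $O(e^{\gamma u})$ and $z_u\le1$. Hence the event $\{\text{output}=a,\ J=r\}$ has probability zero for every $r<\gamma$. Thus $J\ge k$ whenever the output is $a$. This step follows the repetition argument of Yan et al. (2027).

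Now take $u>0$. Equations (13) and (14), together with Jensen's inequality, give
$$
q_ae^{\gamma u}\ge q_a^{(u)}
\ge q_ae^{ku}\exp\big(-\mathbb E[K\mid\text{output}=a]\log z_u\big).
$$
Therefore $\mathbb E[K\mid\text{output}=a]\ge su/\log z_u$. Letting $u\downarrow0$ gives the bound $s/p_a$. Averaging over the output yields $\mathbb EK\ge sT$.

Adding this to part (a) gives $\mathcal C_\gamma(p)\le79\,\mathbb EK$. $\square$

**Proof of Theorem 2(1).** Since $\|p\|_\gamma\le dp_1$, Proposition 4 gives $\gamma/p_1\le26d\,\mathbb EK$.

Fix $b$ with $p_b\ge p_1/2$ and $\sigma_b>0$. Put
$$
\xi=\frac{V_b}{p_b}-\frac{V_1}{p_1},\qquad
g=\gamma\log\frac{p_1}{p_b},\qquad
\eta=\frac{4d(1+g)}{\gamma\sigma_b^2}.
$$
If $\eta>p_1/4$, then
$$
\frac{\gamma^2\sigma_b^2}{1+g}<\frac{16d\gamma}{p_1}\le416d^2\,\mathbb EK .
$$

Otherwise $|\eta\xi|\le1/2$, because $|\xi|\le2/p_1$. Since $\mathbb E\xi=0$, the measure $\nu'=(1+\eta\xi)\nu$ is an island law. It satisfies
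$$
\mathrm{KL}(\nu\|\nu')=-\mathbb E\log(1+\eta\xi)\le\eta^2\sigma_b^2 .
$$
Let $p'$ be its mean. Both $p'_b/p_b$ and $p'_1/p_1$ lie in $[1/2,3/2]$, and their difference is $\eta\sigma_b^2$. In particular, $\eta\sigma_b^2\le1$, and
$$
\log\frac{p'_b/p'_1}{p_b/p_1}\ge\log\big(1+\tfrac23\eta\sigma_b^2\big)\ge\tfrac12\eta\sigma_b^2 .
$$
It follows that $q'_1\le(p'_1/p'_b)^\gamma\le\exp(g-2d(1+g))$, whereas $q_1\ge1/d$. With $A=\{1\}$, the right side of (12) is at least $1+g$. Hence
$$
\mathbb EK\ge\frac{1+g}{\eta^2\sigma_b^2}
=\frac{\gamma^2\sigma_b^2}{16d^2(1+g)}.
$$
Maximizing over $b$ and adding the first term gives
$$
\mathcal D_\gamma(\nu)\le(26d+416d^2)\,\mathbb EK\le429d^2\,\mathbb EK .
\qquad\square
$$
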